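\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\HH}{\mathbf H}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Output Feedback Stabilization at a Prescribed Rate for an Unknown 1-d Wave PDE with Dynamic Boundary and Matched Disturbance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a string driven through a tip mass, with a continuous nonlinear uncertainty and an external disturbance in the control channel. The root strain and the tip displacement are measured. Mei stabilized the uniform string exponentially by an observer that contains the exact model. We show that no model is needed and that the decay can be prescribed. For any nonincreasing $\psi:[0,\infty)\to(0,1]$ we construct one causal feedback law under which the energy norm of the string is at most $\psi(t)$ after a time that depends only on the string. This holds for every length and tip mass, all positive Lipschitz densities and tensions, all bounded lower order coefficients, every initial state of finite energy and every locally square integrable disturbance. If a bound on the travel time is known, the initial state is smooth and the disturbance is bounded in mean square, a variant also damps the tip mass at the prescribed rate and keeps the control force bounded in mean square. Both laws are time-varying, have unbounded gain and differentiate noise-free outputs. For well-posed causal laws we also show that exact rest cannot be guaranteed and that neither measurement can be dropped.
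\end{abstract}

\section{Introduction}

The subject of this paper is the string with a tip mass
\begin{equation}\label{plant}
\left\{\begin{array}{l}
\rho(x)u_{tt}=(\sigma(x)u_x)_x+b(x)u_t+c(x)u,\quad x\in(0,\ell),\ t>0,\\[2pt]
u(0,t)=0,\quad \sigma(\ell)u_x(\ell,t)+mu_{tt}(\ell,t)=U(t)+F(t),\\[2pt]
\mbox{output: }\{u_x(0,t),\,u(\ell,t)\}.
\end{array}\right.
\end{equation}
Here $m>0$ is the tip mass, $U$ is the control force, and $F(t)=f(u(\cdot,t),u_t(\cdot,t))+d(t)$ is the sum of an internal uncertainty and an external disturbance. We call $(\ell,\rho,\sigma,b,c)$ \emph{the string}. Throughout, $\rho$ and $\sigma$ are positive and Lipschitz on $[0,\ell]$, and $b,c\in L^\infty(0,\ell)$. The signs of $b$ and $c$ are free, so the plant may be unstable. The \emph{uniform string} is the case $\ell=\rho=\sigma=1$, $b=c=0$.

For the uniform string with $F=0$, Morg\"ul, Rao and Conrad \cite{MRC} obtained exponential stability by feeding back $u_t(1,t)$ and $u_{xt}(1,t)$; see also \cite{GX}. Disturbances were treated by adaptive control in \cite{HG} and by a disturbance observer in \cite{XX}. The closest work is that of Mei \cite{Mei}, who used the outputs in \eqref{plant} and an infinite-dimensional extended state observer of the type introduced in \cite{FG}. The main theorem of \cite{Mei} concerns the uniform string with known $m$, continuous $f$, and $d\in L^\infty(0,\infty)$ or $L^2(0,\infty)$. Under three restrictions on the gains, it gives decay at some exponential rate and boundedness of the observer.

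Later work also relies on a model. Humaloja and Paunonen \cite{HP} extended disturbance estimation to abstract boundary control systems, with a controller that contains an inverse of the plant. Sign feedback with a known bound on $d$ gives any exponential rate for a wave equation without a mass \cite{GHP}, and exponential decay for a cable loaded at its unactuated end \cite{CGP}. The funnel controller for drill strings in \cite{BGMR} uses the length and the material constants. Unknown couplings or delays have been handled by adaptive backstepping \cite{AA,WD}, and unknown linear systems by switching \cite{LM}. We know of no earlier result that stabilizes \eqref{plant} when both the string and the disturbance are unknown.

{\it Our contributions, relative to \cite{Mei}, are the following.
1) One law works for all strings, all $m>0$, all continuous $f$ and all $d\in L^2_{\rm loc}[0,\infty)$.
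2) The energy norm of the string obeys any prescribed positive nonincreasing envelope, from a time that is independent of $m$, $f$, $d$ and the initial state (Theorem \ref{main}).
3) The force is a continuous function, computed causally from the output record.
4) Given a bound on the travel time, smooth initial data and a disturbance bounded in mean square, a variant also damps the tip velocity and keeps the force bounded in mean square (Theorem \ref{bounded}).}
The price is a nonlinear time-varying law with unbounded gain. Also, we prove uniqueness only for locally Lipschitz $f$. For continuous $f$, solutions exist and all of them obey the estimates.

The design uses several known ideas. A funnel controller \cite{IRS,BPS} makes the tip velocity follow a reference. The reference is a least squares combination of time shifts of the recorded motion, as in the fundamental lemma \cite{WRMD} and data-enabled predictive control \cite{CLD}; see \cite{Lop} for infinite-dimensional versions. Probing and control alternate, as in \cite{Mil}. The analysis treats $x$ as the evolution variable \cite{Zua}, which makes the root strain a flat output, as for the chains in \cite{PR}. The difficulty here is that $F$ corrupts every experiment and that no experiment starts from rest. Lemma \ref{synthesis} overcomes this. It shows that one inexact pulse, however small compared with the vibration already present, yields enough data to cancel that vibration.

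Let $H_E^1=\{u\in H^1(0,\ell):u(0)=0\}$ and $\HH=H^1_E\times L^2(0,\ell)$, with $\|(u_0,u_1)\|^2=\int_0^\ell(|u_0'|^2+|u_1|^2)dx$. The norm of $L^2(A)$ is written $\|\cdot\|_A$, and the subscript is omitted when $A$ is the whole domain of the function. A \emph{motion} is a distributional solution of the first line of \eqref{plant} such that $X=(u,u_t)$ is continuous in time with values in $\HH$. We write
\[
y=u_x(0,\cdot),\qquad v=u_t(\ell,\cdot),\qquad n=\sigma(\ell)u_x(\ell,\cdot),\qquad L=\int_0^\ell\sqrt{\rho/\sigma}\,dx .
\]
Thus $L$ is the travel time. A \emph{solution} of \eqref{plant} is a motion with $v\in H^1_{\rm loc}$ and $m\dot v+n=U+F$. Its initial state is $(X(0),v(0))\in\HH\times\mathbb R$. Since $u(\ell,\cdot)$ is then $C^1$, the output record determines $v$ causally. The following facts are classical, and we include a proof in the form needed.

\begin{proposition}\label{string}
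The traces $y,v,n$ of a motion are square integrable on compact time intervals. There is a constant $C$, depending only on the string, with the following properties.

(i) For $X_0\in\HH$ and $v\in L^2(0,T)$, exactly one motion on $[0,T]$ has $X(0)=X_0$ and tip velocity $v$. It satisfies
\[
\max_{[0,T]}\|X\|+\|y\|+\|n\|\le Ce^{CT}(\|X_0\|+\|v\|).
\]
If $X_0=(u_0,u_1)$ with $u_0\in H^2$, $u_1\in H_E^1$, and if $v\in H^1$ with $v(0)=u_1(\ell)$, then $u_t$ is a motion with traces $\dot y,\dot v$.

(ii) Every motion on $[t-L,t+L]$ satisfies $\|X(t)\|\le C\|y\|_{[t-L,t+L]}$.

(iii) There is a translation invariant operator $\K$ on $L^2(\mathbb R)$, with $\|\K\|\le C$, such that the following holds. If $z\in L^2(\mathbb R)$ and a motion on $[t',t'']$ has $y=z$ there, then $v=\K z$ on $[t'+L,t''-L]$. In particular, $\operatorname{supp}\K z\subset\operatorname{supp}z+[-L,L]$.
\end{proposition}

\begin{proof}
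In the variable $\xi=\int_0^x\sqrt{\rho/\sigma}\in(0,L)$ the equation reads $u_{tt}-u_{\xi\xi}=G$, where $G$ is a combination of $u,u_t,u_\xi$ with bounded coefficients. The functions $p_\pm=u_t\pm u_\xi$ satisfy $(\partial_t\mp\partial_\xi)p_\pm=G$. Integration along characteristics gives their traces in $L^2$.

The boundary conditions are $p_++p_-=0$ at $\xi=0$ and $p_++p_-=2v$ at $\xi=L$. For a given source $G$ and $T\le L$, the characteristics determine the solution. They bound the left side in (i) by $C(\|X_0\|+\|v\|+\int_0^T\|G(t)\|dt)$. Since $\|G(t)\|\le C\|X(t)\|$, a contraction on short intervals and iteration prove the first part of (i). For the second part, let $\hat u$ be the motion with initial state $(u_1,\rho^{-1}((\sigma u_0')'+bu_1+cu_0))$ and tip velocity $\dot v$. Then $u_0+\int_0^t\hat u$ is a motion with the same data as $u$, so $u_t=\hat u$.

Next, put $\kappa=\sqrt{\sigma(0)/\rho(0)}$. A motion on $[t',t'']$ satisfies
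\begin{equation}\label{side}
p_\pm(\xi,t)=\pm\kappa y(t\pm\xi)\mp\int_0^\xi G\big(\xi',t\pm(\xi-\xi')\big)d\xi',\qquad u=\frac12\int_0^\xi(p_+-p_-)\,d\xi'
\end{equation}
for $t'+\xi\le t\le t''-\xi$. This is a linear Volterra system in $\xi$. By Gronwall's inequality, any solution in this region satisfies
\begin{equation}\label{gron}
\|(u,p_+,p_-)(\xi,\cdot)\|_{[t'+\xi,t''-\xi]}\le C\|y\|_{[t',t'']}.
\end{equation}
For $[t',t'']=[t-L,t+L]$, this bounds $G$ in $L^2$ of the region, and \eqref{side} at time $t$ gives (ii). For $y=z\in L^2(\mathbb R)$, Picard iteration solves \eqref{side} uniquely in $C([0,L];L^2(\mathbb R)^3)$. Define $\K z=\frac12(p_++p_-)(L,\cdot)$. Applying \eqref{gron} to a difference of two solutions gives (iii). The support property follows by taking the zero motion.
\end{proof}

Being bounded and translation invariant, $\K$ is a Fourier multiplier. It therefore commutes with convolution and differentiation.

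The rest of the paper is arranged as follows. Section \ref{s2} constructs the law and proves the main theorem. Section \ref{s3} bounds the force for smooth data. Section \ref{s4} shows what causal feedback cannot achieve.

\section{Stabilization in the absence of a model}\label{s2}

The force is given by
\begin{equation}\label{law}
U=-\frac{w}{1-w^2},\qquad w=\frac{v-r}{\delta},
\end{equation}
where $r$ is a reference velocity and $\delta>0$ is a tolerance. A closed-loop solution is required to satisfy $|w|<1$. We first treat given $r$ and $\delta$.

\begin{lemma}\label{funnel}
Let $f:\HH\to\mathbb R$ be continuous, $d\in L^2(t',t'')$ and $r,\delta\in H^1(t',t'')$, with $\delta$ positive and nonincreasing on $[t',t'']$. Let the state at $t'$ satisfy $|w(t')|<1$. Then \eqref{plant}, \eqref{law} has a solution on $[t',t'']$, and every local solution extends to $[t',t'']$. The solution is unique if $f$ is locally Lipschitz.
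\end{lemma}

\begin{proof}
By Proposition \ref{string}(i), $X$ and $n$ are continuous affine functions of $v\in L^2$. So we must solve
\[
v(t)=v(t')+m^{-1}\int_{t'}^t(U+F-n)\,ds .
\]
Consider the continuous functions $v$ on $[t',t'+T]$ with the given value at $t'$ and with $|v-v(t')|\le\eta$. For small $\eta$ and $T$, $w$ stays in a compact subset of $(-1,1)$, and $X$ stays in a neighbourhood of $X(t')$ on which $f$ is bounded. The integrand is then bounded in $L^2$. After decreasing $T$, the right side maps this set continuously into a subset of itself that is bounded in $C^{1/2}$. Schauder's theorem gives a local solution. If $f$ is locally Lipschitz, the map is a contraction for small $T$, which gives uniqueness.

Put $V(w)=-\frac12\log(1-w^2)$ and $\Phi=m\delta V(w)$. We have $V'(w)=-U$ and $m\delta\dot w=U+\Delta$, where $\Delta=F-n-m\dot r-m\dot\delta w$. Since $\dot\delta\le0$,
\begin{equation}\label{Phi}
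\dot\Phi=m\dot\delta V-U(U+\Delta)\le-\tfrac12U^2+\tfrac12\Delta^2 .
\end{equation}
Suppose that a solution exists on $[t',t^*)$ with $t^*\le t''$. Then $v$ is bounded, so $X$ extends continuously to $t^*$ and $n\in L^2(t',t^*)$. Hence $f(X)$ is bounded and $\Delta\in L^2(t',t^*)$. By \eqref{Phi}, $\Phi$ is bounded, so $|w|$ stays away from $1$. Thus $U$ is bounded and $v\in H^1(t',t^*)$. The solution extends to $t^*$, and beyond it if $t^*<t''$.
\end{proof}

We now generate $r$ and $\delta$ from the outputs. Fix once and for all $\phi\in C_c^\infty(0,1)$ with $\phi\ge0$ and $\int\phi=1$, and put $\phi_h=h^{-1}\phi(\cdot/h)$. Let $\psi:[0,\infty)\to(0,1]$ be the prescribed nonincreasing envelope. For $k\ge1$ set
\begin{equation}\label{schedule}
\tau_k=2^k,\qquad t_1=1,\qquad t_{k+1}=t_k+25\tau_k,\qquad \eps_k=e^{-\tau_k^3}\psi(t_{k+2}).
\end{equation}
On $[0,1]$ take $r(t)=(1-t)v(0)$ and $\delta=\eps_1$. The tolerance is continuous, and constant except where stated.

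Stage $k$ is the interval $[t_k,t_{k+1}]$. Within a stage we drop the index $k$ and shift the clock so that the stage becomes $[-9\tau,16\tau]$. We use the intervals
\begin{gather*}
I=[-9\tau,-7\tau],\qquad D=[-6\tau,11\tau],\qquad S=[6\tau,15\tau],\\
W=[9\tau,17\tau],\qquad P=[9\tau,11\tau],\qquad Q=[15\tau,17\tau].
\end{gather*}
Note that $W-S=D$. Let $\chi$ equal $1$ on $[12\tau,15\tau]$, vanish outside $[11\tau+1,16\tau]$, and be linear in between. Each stage has three phases.

\medskip\noindent{\bf Listening.} On $I$ take $r=0$. At time $-7\tau$ put $Y=\eps+\|y\|_I$. Choose the largest $h\in\{1,\frac12,\frac14,\dots\}$ such that
\begin{equation}\label{h}
hY\le\eps,\qquad \omega_h(y):=\sup_{0\le s\le h}\|y-y(\cdot-s)\|_{[-9\tau+1,-7\tau]}\le\eps .
\end{equation}
It exists because translation is continuous in $L^2$.

\medskip\noindent{\bf Probing.} Put $a=\eps h^2$ and take $r=a\phi_h$ on $[-7\tau,11\tau]$. During $[-7\tau,-6\tau]$ move $\delta$ linearly to $\min\{\delta(-7\tau),\eps_{k+1},ah/(17\tau)\}$.

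\medskip\noindent{\bf Damping.} For $g\in L^2(S)$ and $t\in W$ define
\[
y_g(t)=\frac1a\int_Sg(s)y(t-s)\,ds,\qquad v_g(t)=\frac1a\int_Sg(s)v(t-s)\,ds .
\]
These use only the record on $D$, so they are known at time $11\tau$. For $\bar y\in L^2(P)$ put
\begin{gather*}
R(g,\bar y)^2=\|y_g-\bar y\|_P^2+\|y_g\|_Q^2+\|(1-\chi)v_g\|_W^2,\\
J(g)=R(g,y)^2+(\eps/Y)^2\|g\|^2 .
\end{gather*}
Let $g$ be the unique minimizer of the coercive quadratic functional $J$. If $J(g)>e^{2\tau^2}\eps^2$, replace $g$ by $0$. Take $r=\chi v_g$ on $[11\tau,16\tau]$.

\medskip
In words, the controller looks for a combination of shifts of its record that agrees with the recent past and is at rest in the near future. It then makes the tip follow that combination.

Since $v\in H^1(D)$, we have $v_g\in H^1(W)$. So $r$ and $\delta$ are locally $H^1$, and on each phase they are fixed in advance by earlier outputs. Lemma \ref{funnel} therefore applies phase by phase. Throughout stage $k$ we have $|v-r|<\delta\le\eps_k$. Moreover,
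\begin{equation}\label{pulse}
\theta:=a^{-1}v\mathbf 1_D\quad\mbox{satisfies}\quad\|\theta-\phi_h\|_{L^1}\le h,\qquad\|\theta\|_{L^1}\le2 .
\end{equation}
In particular $\|v_g\|_W\le2\|g\|$.

Below, $C_\tau$ denotes a quantity $Ce^{C\tau}$, where $C$ depends only on the string and may change from line to line. Let $\zeta$ equal $1$ on $[8\tau,13\tau]$, vanish outside $[7\tau,14\tau]$, and be linear in between. Put $\Gamma z=\K(\phi_h*z)$. The operator $\Gamma$ is unknown to the controller and appears only in the proofs.

\begin{lemma}\label{synthesis}
Assume $\tau\ge L+1$.

(i) If $z\in L^2(\mathbb R)$ is supported in $[7\tau,14\tau]$, then $g=\Gamma z$ belongs to $H^1_0(S)$, and
\begin{equation}\label{comm}
y_g=\theta*\phi_h*z,\qquad v_g=\K(\theta*\phi_h*z)\qquad\mbox{on }W.
\end{equation}

(ii) Let $\bar u$ be any motion on $[-9\tau,17\tau]$, with traces $\bar y,\bar v$. Suppose that $\|\bar v\|$, $h\|\bar y\|_I$ and $\omega_h(\bar y)$ are at most $\eta$. Then $g=\Gamma(\zeta\bar y)$ satisfies
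\[
R(g,\bar y)\le C_\tau\eta,\qquad \|g\|+\|\bar y\|_{[-8\tau,17\tau]}\le C_\tau(\|\bar y\|_I+\eta).
\]
\end{lemma}

\begin{proof}
{\bf Step 1: proof of (i).} The function $\phi_h*z$ is in $H^1(\mathbb R)$ and is supported in $[7\tau,14\tau+1]$. So $g\in H^1(\mathbb R)$ is supported in $[7\tau-L,14\tau+1+L]\subset S$. On $W$ we have $v_g=g*\theta$, which is the second identity. We also have, on $W$,
\[
ay_g=g*(y\mathbf 1_D)=(\phi_h*z)*\K(y\mathbf 1_D).
\]
For $t\in W$, the last convolution involves $\K(y\mathbf 1_D)$ only on $[-5\tau-1,10\tau]$. This interval lies in $[-6\tau+L,11\tau-L]$, where $\K(y\mathbf 1_D)=v=a\theta$ by Proposition \ref{string}(iii). The first identity follows.

{\bf Step 2: bounds on $z=\zeta\bar y$.} The interval $[-8\tau-L,-8\tau+L]$ lies in $[-9\tau+1,-7\tau]$. Apply Proposition \ref{string}(ii) at time $-8\tau$, and then Proposition \ref{string}(i). This gives
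\[
\|\bar y\|_{[-8\tau,17\tau]}\le C_\tau(\|\bar y\|_I+\eta).
\]
The bound on $\|g\|$ follows, and so does $h\|z\|\le C_\tau\eta$. For $0\le s\le h$, the motion $\bar u(\cdot,t)-\bar u(\cdot,t-s)$ has tip velocity of norm at most $2\eta$. The same argument gives $\|\bar y-\bar y(\cdot-s)\|_{[-8\tau,17\tau]}\le C_\tau\eta$. Since $|\zeta'|\le1$,
\[
\|z-z(\cdot-s)\|\le C_\tau\eta+h\|\bar y\|_{[-8\tau,17\tau]}\le C_\tau\eta .
\]

{\bf Step 3: the residual.} By \eqref{pulse} and Step 2,
\[
\|\theta*\phi_h*z-z\|\le h\|z\|+2\sup_{0\le s\le h}\|z-z(\cdot-s)\|\le C_\tau\eta .
\]
Hence \eqref{comm} yields $\|y_g-z\|_W+\|v_g-\K z\|_W\le C_\tau\eta$. Now $z=\bar y$ on $P$ and $z=0$ on $Q$. By Proposition \ref{string}(iii), $\K z=\bar v$ on $[9\tau,12\tau]$ and $\K z=0$ on $Q$. Since $\chi=1$ on the rest of $W$, we get $\|(1-\chi)\K z\|_W\le\eta$. This proves (ii).
\end{proof}

The next lemma shows that a small residual forces a small final state.

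\begin{lemma}\label{certificate}
Assume $\tau\ge L+1$. For every $g\in L^2(S)$ and every motion $\bar u$ on $[9\tau,16\tau]$,
\[
\|\bar X(16\tau)\|\le C_\tau\big(R(g,\bar y)+\|\bar v-\chi v_g\|_{[10\tau,16\tau]}\big).
\]
\end{lemma}

\begin{proof}
By linearity and time invariance, $u_g(\cdot,t)=a^{-1}\int_Sg(s)u(\cdot,t-s)ds$ is a motion on $W$ with traces $y_g,v_g$. Let $X_g$ be its state. Proposition \ref{string}(ii) gives
\[
\|(\bar X-X_g)(10\tau)\|\le C\|\bar y-y_g\|_P,\qquad\|X_g(16\tau)\|\le C\|y_g\|_Q .
\]
The tip velocity of $\bar u-u_g$ is $(\bar v-\chi v_g)-(1-\chi)v_g$. Apply Proposition \ref{string}(i) to $\bar u-u_g$ on $[10\tau,16\tau]$ and use the triangle inequality.
\end{proof}

\begin{theorem}\label{main}
Let $\psi:[0,\infty)\to(0,1]$ be nonincreasing, and let $U$ be the law above, which depends only on $\psi$ and the outputs. For every string there are constants $T_0$ and $M$, depending only on the string, with the following property.

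Let $m>0$, let $f:\HH\to\mathbb R$ be continuous, let $d\in L^2_{\rm loc}[0,\infty)$, and let $(X(0),v(0))\in\HH\times\mathbb R$. Then the closed loop has a solution on $[0,\infty)$, and every local solution extends to one. The solution is unique if $f$ is locally Lipschitz. For every solution, $U$ is continuous and
\begin{align}
\|X(t)\|+\|v\|_{[t,\infty)}+\|y\|_{[t,\infty)}&\le\psi(t),&&t\ge T_0,\label{late}\\
\|X(t)\|&\le M\big(\|X(0)\|+|v(0)|+\psi(0)\big),&&0\le t\le T_0.\label{early}
\end{align}
The $L^2$ norms of the controller signals $r$ and $g$ in stage $k$ tend to zero as $k\to\infty$.
\end{theorem}

\begin{proof}
Existence, extension and uniqueness follow from Lemma \ref{funnel}, applied phase by phase. The force is continuous because $v$, $r$ and $\delta$ are. Fix a solution. Let $N_k$ be the sum of $\max\|X\|$ and the $L^2$ norms of $v,y,n,r,g$ in stage $k$.

{\bf Step 1: an arbitrary stage.} On $I$ we have $|v|\le\eps$, so $Y\le C_\tau(\|X(t_k)\|+\eps)$ by Proposition \ref{string}(i). Also $\|a\phi_h\|\le\eps\|\phi\|$, $\|\chi v_g\|\le2\|g\|$ and $|v-r|\le\eps$. Using Proposition \ref{string}(i) again, we obtain for any $\Lambda\ge1$
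\begin{equation}\label{Nk}
\|g\|\le\Lambda Y\quad\Longrightarrow\quad N_k\le C_\tau\Lambda(\|X(t_k)\|+\eps_k).
\end{equation}
The test in the damping phase ensures that $\|g\|\le e^{\tau^2}Y$ in every stage.

{\bf Step 2: a stage with $\tau\ge L+1$.} Let $\bar u$ agree with $u$ up to time $11\tau$. Continue it to $17\tau$ with the reflected tip velocity $\bar v(11\tau+s)=v(11\tau-s)$. Then $\|\bar v\|_{[-9\tau,17\tau]}\le C_\tau\eps$. By \eqref{h}, Lemma \ref{synthesis}(ii) applies with $\eta=C_\tau\eps$. So $g_0=\Gamma(\zeta\bar y)$ satisfies $R(g_0,y)\le C_\tau\eps$ and $\|g_0\|\le C_\tau Y$. Therefore
\begin{equation}\label{Jg0}
J(g_0)\le C_\tau\eps^2 .
\end{equation}
There is a $k_0$, depending only on the string, such that for $k\ge k_0$ we have $\tau_k\ge L+1$ and the last bound is at most $e^{2\tau^2}\eps^2$. For such $k$ the minimizer $g$ passes the test, and $R(g,y)\le C_\tau\eps$. On $[10\tau,16\tau]$ we have $r=\chi v_g$ and $|v-r|\le\eps$. Lemma \ref{certificate}, applied to $u$, gives
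\begin{equation}\label{end}
\|X(t_{k+1})\|\le C_{\tau_k}\eps_k .
\end{equation}
This bound does not involve the state at the start of the stage.

{\bf Step 3: conclusion.} For $k>k_0$, \eqref{schedule}, \eqref{Nk} and \eqref{end} give
\[
N_k\le C_{\tau_k}e^{\tau_k^2}\eps_{k-1}=C_{\tau_k}e^{\tau_k^2-\tau_k^3/8}\psi(t_{k+1}).
\]
Hence there is a $k_1$, depending only on the string, such that $N_k\le2^{-k}\psi(t_{k+1})$ for $k\ge k_1$. Put $T_0=t_{k_1}$. If $t$ lies in stage $k\ge k_1$, the left side of \eqref{late} is at most $\sum_{j\ge k}N_j\le\psi(t_{k+1})\le\psi(t)$. Finally, $|v|\le|v(0)|+\eps_1$ on $[0,1]$, and $\eps_k\le\psi(0)$ for all $k$. So \eqref{early} follows from Proposition \ref{string}(i) and finitely many applications of \eqref{Nk}.
\end{proof}

\begin{remark}\em
The choice $\psi(t)=e^{-\lambda t}$ gives any exponential rate, and $\psi(t)=\exp(-e^t)$ is equally admissible. The plant, outputs, uncertainties and disturbances of \cite{Mei} are a special case of Theorem \ref{main}. Our law differentiates $u(\ell,t)$ once, while the law of \cite{Mei} contains the second derivative of this signal. The estimate of \cite{Mei} also includes a boundary quantity that combines the tip velocity with observer strains. Here its place is taken by $\|v\|_{[t,\infty)}$. Proposition \ref{limits}(iii) shows that, for general data of finite energy, no control can make $v$ decay pointwise while the string decays exponentially.
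\end{remark}

\section{Stabilization with bounded control force}\label{s3}

Theorem \ref{main} gives no bound on $U$. To obtain one, we assume that a number $\tau\ge\max\{2,L+1\}$ is known and that
\begin{equation}\label{smooth}
u(\cdot,0)\in H^2\cap H^1_E,\qquad u_t(\cdot,0)\in H_E^1,\qquad u_t(\ell,0)=v(0),\qquad\sup_{t\ge0}\|d\|_{[t,t+1]}<\infty .
\end{equation}
The value of the supremum need not be known. By Proposition \ref{string}(i), $u_t$ is now a motion with traces $\dot y,\dot v$, and we let the controller use these. We change the law in four places.

\begin{enumerate}
\item All stages have $\tau_k=\tau$, and $\eps_k=2^{-k}\psi(t_{k+2})^2$.
\item With $Y_1=1+Y+\|\dot y\|_I$, the number $h$ must also satisfy $hY_1\le1$ and $\omega_h(\dot y)\le1$.
\item With $\beta=1+Y+\|\dot v\|_{[-9\tau,11\tau]}$, the function $g$ is the minimizer over $H^1_0(S)$ of
\[
J(g)+(\eps/\beta)^2J_1(g),\qquad J_1(g)=R(g',\dot y)^2+Y_1^{-2}\|g'\|^2 .
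\]
No test is applied.
\item Let $q$ be the first partial sum of the sine series of $\dot r$ on $A_2=[11\tau+1,16\tau]$ with $\|\dot r-q\|_{A_2}\le1$. During $[11\tau,11\tau+1]$ move $\delta$ linearly to $\min\{\delta(11\tau),(1+\|\dot q\|_{L^1(A_2)})^{-1}\}$.
\end{enumerate}

\begin{theorem}\label{bounded}
Let $\psi:[0,\infty)\to(0,1]$ be nonincreasing and let $\tau\ge2$. Consider any string with $L\le\tau-1$, any $m>0$, any continuous $f$, and any data satisfying \eqref{smooth}. Under the modified law, which depends only on $\psi$, $\tau$ and the outputs, the existence, extension and uniqueness statements of Theorem \ref{main} hold. Every solution satisfies
\[
\sup_{t\ge0}\|U\|_{[t,t+1]}<\infty,\qquad\mbox{and}\qquad\|X(t)\|+|v(t)|\le\psi(t)\quad\mbox{for all large }t.
\]
\end{theorem}

\begin{proof}
Lemma \ref{funnel} applies phase by phase as before. Fix a solution. We write $B$ for constants that may depend on the solution but not on the stage.

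{\bf Step 1: the least squares problem.} Take $\bar u$ and $g_0=\Gamma(\zeta\bar y)\in H_0^1(S)$ as in Step 2 of the proof of Theorem \ref{main}, so that \eqref{Jg0} holds. The reflected velocity $\bar v$ is in $H^1$, so $\bar u_t$ is a motion. It satisfies the hypotheses of Lemma \ref{synthesis}(ii) with $\eta=2\beta$. Now
\[
g_0'=\Gamma(\zeta\dot{\bar y})+\Gamma(\zeta'\bar y),\qquad\|\zeta'\bar y\|\le C_\tau Y\le C_\tau\beta .
\]
Apply Lemma \ref{synthesis}(ii) to the first term, and \eqref{comm} with \eqref{pulse} to the second. This gives $R(g_0',\dot y)\le C_\tau\beta$ and $\|g_0'\|\le C_\tau(Y_1+\beta)$, hence $J_1(g_0)\le C_\tau\beta^2$. Comparison with $g_0$ shows that the minimizer satisfies
\begin{equation}\label{four}
R(g,y)\le C_\tau\eps,\qquad\|g\|\le C_\tau Y,\qquad R(g',\dot y)\le C_\tau\beta,\qquad\|g'\|\le C_\tau\beta Y_1 .
\end{equation}
The first two bounds give \eqref{end}, and \eqref{Nk} with $\Lambda=C_\tau$, in every stage. Thus
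\begin{equation}\label{Nk2}
N_k\le B\,2^{-k}\psi(t_{k+1})^2,\qquad k\ge2 .
\end{equation}
So $X$ is continuous and tends to zero. Its range is relatively compact, and $f(X)$ is bounded. Consequently $Y$ and the $L^2$ norms of $F$ and $n$ over a stage are at most $B$.

{\bf Step 2: the tracking error.} Put $\tilde v=v-r$ and $A_1=[-9\tau,11\tau+1]$. We claim that the $L^2$ norm of $\dot{\tilde v}$ over a stage is at most $B$.

On $A_1$ we have $\|\dot r\|_{A_1}\le\|\phi'\|$ and $\|\dot\delta\|_{A_1}\le2$, so $\|\Delta\|_{A_1}\le B$ in \eqref{Phi}. Since $\delta\le1$ and $-\log(1-w^2)\le w^2/(1-w^2)$, we have $U^2/2\ge V(w)\ge\Phi/m$. Hence \eqref{Phi} gives
\begin{equation}\label{A1}
\Phi(11\tau+1)\le e^{-20\tau/m}\Phi(-9\tau)+B,\qquad\|U\|_{A_1}^2\le2\Phi(-9\tau)+B .
\end{equation}
On $A_2$ the tolerance is constant, so
\[
\dot\Phi=-mU\dot{\tilde v}=m\dot{\tilde v}\,(F-n-m\dot r-m\dot{\tilde v}).
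\]
The function $q$ vanishes at both ends of $A_2$, and $|\tilde v|\le\delta$. Integration by parts gives
\[
\Big|\int_{A_2}\dot{\tilde v}\,\dot r\Big|\le\|\dot{\tilde v}\|_{A_2}\|\dot r-q\|_{A_2}+\delta\|\dot q\|_{L^1(A_2)}\le\|\dot{\tilde v}\|_{A_2}+1 .
\]
By Young's inequality,
\begin{equation}\label{A2}
\Phi(16\tau)+\tfrac12m^2\|\dot{\tilde v}\|_{A_2}^2\le\Phi(11\tau+1)+B .
\end{equation}
Together, \eqref{A1} and \eqref{A2} give $\Phi(t_{k+1})\le e^{-20\tau/m}\Phi(t_k)+B$. So $\Phi(t_k)$ is bounded, and therefore so are $\|\dot{\tilde v}\|_{A_2}$ and $\|U\|_{A_1}$. The equation $m\dot{\tilde v}=U+F-n-m\dot r$ then bounds $\|\dot{\tilde v}\|_{A_1}$. This proves the claim. In particular $\beta\le B$.

{\bf Step 3: the force and the tip velocity.} On $[10\tau,16\tau]$ we have $\dot r=\chi'v_g+\chi v_{g'}$, and so $\dot v-\chi v_{g'}=\dot{\tilde v}+\chi'v_g$. Apply Lemma \ref{certificate} to the motion $u_t$ and the function $g'$. By \eqref{four} and Step 2,
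\[
\|(u_t,u_{tt})(\cdot,t_{k+1})\|\le B .
\]
Since $\|\dot v\|_I\le\beta\le B$ in every stage, Proposition \ref{string}(i) for $u_t$ gives $Y_1\le B$. Then \eqref{four} gives $\|g'\|\le B$. Hence $\dot r$, $\dot v$ and $U=m\dot v+n-F$ have $L^2$ norm at most $B$ over each stage.

Finally, with norms taken over stage $k$, \eqref{Nk2} gives
\[
\max|v|^2\le\|v\|^2+2\|v\|\|\dot v\|\le B\,2^{-k}\psi(t_{k+1})^2 .
\]
So $\|X(t)\|+|v(t)|\le B\,2^{-k/2}\psi(t)$ in stage $k\ge2$, and the theorem follows.
\end{proof}

\begin{remark}\em
Theorem \ref{bounded} controls the whole mechanical energy, including the term $mv^2/2$ of the tip mass. With $\tau=2$ it covers the uniform string and both disturbance classes of \cite{Mei}, for smooth initial states. Unlike the sign feedback in \cite{GHP,CGP}, it needs no known bound on $d$ and no derivative of $d$.
\end{remark}

\section{Limits of causal feedback}\label{s4}

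In this section the string is uniform and $f=0$. A \emph{causal law} assigns an input in $L^2(0,T)$ to each output record on $[0,T]$ in its domain, consistently with restriction to shorter intervals. It is \emph{well posed} if every initial state and every bounded $d$ give exactly one closed-loop solution on each $[0,T]$. The law of Theorem \ref{main} is of this kind.

\begin{proposition}\label{limits}
(i) For every well-posed causal law and every initial state, there is a $d$ with $0\le d\le1$ such that $u$ vanishes identically on no time interval $[j,j+1]$, $j=0,1,\dots$.

(ii) If a well-posed causal law uses only one of the two outputs, then $X(t)\not\to0$ for some initial state and some bounded $d$.

(iii) Let $X(0)=(u_0,u_1)$ with $u_0'-u_1\notin L^4(0,1)$. If $U+d\in L^2_{\rm loc}[0,\infty)$ makes $\|X(t)\|$ decay exponentially, then $v$ is unbounded and $\sup_t\|U+d\|_{[t,t+1]}=\infty$.
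\end{proposition}

\begin{proof}
(i) Suppose that $d$ has been chosen on $[0,j]$. Continue it on $(j,j+1)$ by $0$ or by $1$. If both choices gave $u=0$ on $[j,j+1]$, the two records would agree on $[0,j+1]$, and so would the inputs. But the tip equation gives $U=0$ in one case and $U=-1$ in the other. So one choice gives $u\not\equiv0$, and we proceed by induction.

(ii) Suppose that the law uses only $u(1,t)$, and let $u$ be a solution with $d=0$. Then $u+\sin\pi x\cos\pi t$ has the same record, and it is a solution with $d=-\pi\cos\pi t$. The two states cannot both tend to zero.

Suppose that the law uses only $y$. Let $\hat u$ be the open-loop response to a unit force, starting from rest. Its root strain vanishes on $[0,1]$, and $\hat X(1)\ne0$. So changing $d$ from $0$ to $1$ on $(j,j+1)$ leaves $y$ and $U$ unchanged up to time $j+1$, and adds $\hat X(1)$ to $X(j+1)$. One of the two choices gives $\|X(j+1)\|\ge\|\hat X(1)\|/2$. Make this choice for each $j$ in turn.

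(iii) Put $p=n-v$. By d'Alembert's formula, $p(t)=(u_0'-u_1)(1-t)$ on $(0,1)$, and
\[
p(t+2)=p(t)+2v(t),\qquad\|p\|^2_{[t,t+2]}=2\|X(t)\|^2 .
\]
So $\|p\|_{[2j,2j+2]}$ and $\|v\|_{[2j,2j+2]}$ decay exponentially, and $p=-2\sum_{j\ge0}v(\cdot+2j)$ on $(0,2)$. If $v$ were bounded, the inequality $\|v\|_{L^4}^2\le\|v\|_{L^\infty}\|v\|_{L^2}$ would make this series converge in $L^4$, contrary to the hypothesis. If $\|U+d\|_{[t,t+1]}$ were bounded, the equation $m\dot v=U+d-p-v$ would bound $v$ in $H^1(t,t+1)$ uniformly in $t$, and hence pointwise.
\end{proof}

\begin{remark}\em
By (i), Theorem \ref{main} cannot be extended to an envelope that reaches zero, and the term $\psi(0)$ in \eqref{early} cannot be deleted. By (iii), Theorem \ref{bounded} needs some regularity beyond finite energy.

The bound in \cite{Mei} is proportional to the initial state and has no additive term. This does not contradict (i). That law contains the tip acceleration of an observer driven by $U$. When the tip equation of the observer is inserted, $U$ cancels from both sides, and what remains is a constraint on the outputs. The resulting motion is independent of $d$. No causal law has this property, because equal records give equal values of $U$, and the tip equation then forces equal values of $d$.
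\end{remark}

\section{Concluding remarks}

The root strain and the tip displacement suffice to stabilize every string of the class \eqref{plant} at any prescribed rate, with no knowledge of the string, the mass or the matched disturbance. For smooth data and disturbances bounded in mean square, a bound on the travel time also yields a force bounded in mean square and decay of the whole mechanical energy.

These are feasibility results. The tolerances shrink very fast, the outputs are assumed exact, and we make no claim about noise, sampling or numerical performance. We do not know whether the bound on the travel time can be removed from Theorem \ref{bounded}, or how small $T_0$ can be made in Theorem \ref{main}.

\begin{thebibliography}{99}
\small
\bibitem{AA} H. Anfinsen and O. M. Aamo, \emph{Adaptive Control of Hyperbolic PDEs}, Springer, 2019.
\bibitem{BGMR} T. Berger, T. Govindaraj, P. Mitra and T. Reis, Analysis and funnel control for nonlinear drill strings, arXiv:2605.12032.
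\bibitem{BPS} T. Berger, M. Puche and F. Schwenninger, Funnel control in the presence of infinite-dimensional internal dynamics, arXiv:1912.02453.
\bibitem{CGP} R. C\'ordova, P. Guzm\'an and H. Parada, Stabilization of a wave equation with boundary disturbance and dynamic boundary condition, arXiv:2612.48500.
\bibitem{CLD} J. Coulson, J. Lygeros and F. D\"orfler, Data-enabled predictive control: in the shallows of the DeePC, \emph{Proc. European Control Conference}, 2019.
\bibitem{FG} H. Feng and B.-Z. Guo, A new active disturbance rejection control to output feedback stabilization for a one-dimensional anti-stable wave equation with disturbance, \emph{IEEE Trans. Automat. Control} 62 (2017).
\bibitem{GX} B.-Z. Guo and C.-Z. Xu, On the spectrum-determined growth condition of a vibration cable with a tip mass, \emph{IEEE Trans. Automat. Control} 45 (2000).
\bibitem{GHP} P. Guzm\'an, A. Huerta and H. Parada, Rapid stabilization for a wave equation with boundary disturbance, arXiv:2510.04893.
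\bibitem{HG} W. He and S. S. Ge, Robust adaptive boundary control of a vibrating string under unknown time-varying disturbance, \emph{IEEE Trans. Control Syst. Technol.} 20 (2012).
\bibitem{HP} J.-P. Humaloja and L. Paunonen, Active disturbance rejection for boundary control systems, arXiv:2607.19144.
\bibitem{IRS} A. Ilchmann, E. P. Ryan and C. J. Sangwin, Tracking with prescribed transient behaviour, \emph{ESAIM Control Optim. Calc. Var.} 7 (2002).
\bibitem{LM} H. Logemann and B. M{\aa}rtensson, Adaptive stabilization of infinite-dimensional systems, \emph{IEEE Trans. Automat. Control} 37 (1992).
\bibitem{Lop} D. L\'opez-Montero, Data-driven control in infinite-dimensional spaces: fundamental lemma and applications, arXiv:2609.25431.
\bibitem{Mei} Z.-D. Mei, Output feedback exponential stabilization for a 1-d wave PDE with dynamic boundary, arXiv:2011.12732.
\bibitem{Mil} D. E. Miller, A new approach to model reference adaptive control, \emph{IEEE Trans. Automat. Control} 48 (2003).
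\bibitem{MRC} \"O. Morg\"ul, B. P. Rao and F. Conrad, On the stabilization of a cable with a tip mass, \emph{IEEE Trans. Automat. Control} 39 (1994), 2140--2145.
\bibitem{PR} N. Petit and P. Rouchon, Flatness of heavy chain systems, \emph{SIAM J. Control Optim.} 40 (2001).
\bibitem{WD} J. Wang and M. Diagne, Delay-adaptive boundary control of coupled hyperbolic PDE-ODE cascade systems, arXiv:2301.12372.
\bibitem{WRMD} J. C. Willems, P. Rapisarda, I. Markovsky and B. De Moor, A note on persistency of excitation, \emph{Systems Control Lett.} 54 (2005).
\bibitem{XX} Y. Xie and G. Xu, Stabilization of a wave equation with a tip mass based on disturbance observer of time-varying gain, \emph{J. Dyn. Control Syst.} 23 (2017).
\bibitem{Zua} E. Zuazua, Exact controllability for semilinear wave equations in one space dimension, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 10 (1993).
\end{thebibliography}

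\end{document}
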